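# The last iterate of interior and inexact proximal point methods for monotone Equilibrium Problems

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the last iterate of proximal methods for solvable monotone equilibrium problems and inclusions. Interior methods with $\varphi$-divergence and inexact methods with relative error satisfy a Fejér inequality with a descent constant $\kappa\in(0,1]$. We prove that this constant gives a convergence exponent: if the regularization parameters are bounded above and away from zero, the residual of the $k$-th iterate is $O(k^{-\kappa/2})$, uniformly in the dimension. For the hybrid proximal extragradient method with tolerance $\sigma\in(0,1)$ one has $\kappa=1-\sigma^2$, and linear examples of dimension $O(k)$ show that the exponent is exact. Hence the classical dimension-free bound $O(k^{-1/2})$ for the best iterate fails for the last one, however small $\sigma$ is. For the exact interior method with a constant parameter and a kernel with concave derivative, such as the entropy, we obtain the optimal rate $O(k^{-1/2})$.

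**Keywords** Equilibrium problem · interior proximal point method · $\varphi$-divergence · relative error · last-iterate rate.

## 1 Introduction

Consider a closed convex subset $C\neq\emptyset$ of a Euclidean space $E$ and a bifunction $f:C\times C\to\mathbb R$ that vanishes on the diagonal. The associated equilibrium problem is

$$EP(f,C)\qquad\text{find } x^*\in C \text{ with } f(x^*,z)\ge 0\quad\forall z\in C, \tag{1}$$

and $S(f,C)$ stands for its solution set. Convex minimization, saddle point problems and variational inequalities all have this form.

In [14], Oliveira, Santos, Silva and Brito solve (1) on a polyhedron by a proximal method built on the $\varphi$-divergence of [1], which keeps the iterates in the interior. They prove convergence, without a rate. Their argument rests on an inequality of the form

$$\|x^k-z\|^2-\|x^{k-1}-z\|^2+\kappa\|y^k-x^{k-1}\|^2\le 2t_kf(y^k,z)\qquad\forall z\in C, \tag{2}$$

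with $y^k=x^k$, step sizes $t_k>0$ and a constant $\kappa<1$. The interior extragradient method of [13] satisfies (2) with $y^k\ne x^k$. Its operator version underlies the hybrid proximal extragradient method of Solodov and Svaiter [16], where $\kappa=1-\sigma^2$ and $\sigma$ is the relative error tolerance.

Taking a solution for $z$ in (2) shows that the residuals $\|y^k-x^{k-1}\|$ are square summable. So the *best* of the first $k$ residuals is $O(k^{-1/2})$, which is the pointwise bound of Monteiro and Svaiter [12]. This gives no rate for the current iterate.

For the exact Euclidean method the residuals decrease, and the bound passes to the last iterate [2, 11]. Monotonicity of a residual also yields last-iterate rates for Korpelevich's extragradient method [6, 10]; see [15] for a recent parameter-free version. In [7] a nonergodic rate is obtained for a splitting method with the logarithmic-quadratic kernel. These results use the particular form of each iteration. On the negative side, optimistic methods with entropy or logarithmic barrier regularization have no last-iterate rate that is uniform over problems [5]. We know of no earlier last-iterate rate for the whole family of kernels in [14], or for the method of [16] with a fixed tolerance.

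In this work we determine what (2) implies for the last iterate when $f$ is monotone. For constant step sizes, and with $d$ the initial distance to a solution,

$$\frac{\kappa}{8}\,(k+1)^{-\kappa}\ \le\ \sup\frac{\|y^k-x^{k-1}\|^2}{d^2}\ \le\ \frac4\kappa\,k^{-\kappa}\qquad(0<\kappa<1).$$

The supremum is over all dimensions, all solvable monotone problems and all sequences satisfying (2). The same bounds hold for the method of [16]. We deduce that nonincreasing tolerances $\sigma_k$ preserve the rate $k^{-1/2}$ exactly when $\sigma_k^2\ln k$ is bounded.

The upper bound gives the method of [14] a polynomial rate for every admissible kernel. A separate argument gives the optimal exponent $1/2$ when the parameter is constant and the kernel has a concave derivative, which covers both kernels listed in [14]. We assume monotonicity throughout, and we show that the weaker hypotheses of [14] allow no uniform rate.

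Section 2 collects the definitions and a smoothing lemma, which is our main tool. Section 3 presents the algorithms and proves the upper and lower bounds. Section 4 contains the conclusions.

## 2 Preliminaries

**Definition 1** The bifunction $f$ is *monotone* if $f(x,y)+f(y,x)\le0$ for all $x,y\in C$. It is *pseudomonotone* if $f(x,y)\ge0$ implies $f(y,x)\le0$.

Our standing assumptions are:

H1 $f$ is monotone, and $f(x,\cdot)$ is convex for each $x\in C$.

H2 $S(f,C)\ne\emptyset$.

For the interior methods, $C=\{x\in\mathbb R^n: Ax\le b\}$ has nonempty interior and $A$ has rank $n$. We put $l(x)=b-Ax$ and $\|x\|_A=\|Ax\|$. A *kernel* is a strictly convex $C^2$ function $h$ on $(0,\infty)$ with $h(1)=0$, $h'(0^+)=-\infty$ and

$$1-1/\tau\le h'(\tau)\le\tau-1\qquad(\tau>0). \tag{3}$$

The usual examples are $h_1(\tau)=\tau-\ln\tau-1$ and $h_2(\tau)=\tau\ln\tau-\tau+1$. Both have a concave derivative. Given $\nu>\mu>0$, define

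$$\varphi(\tau)=\mu h(\tau)+\frac\nu2(\tau-1)^2,\qquad D_\varphi(x,y)=\sum_i l_i(y)^2\,\varphi\!\left(\frac{l_i(x)}{l_i(y)}\right)\quad(x,y\in\operatorname{int}C).$$

We also write

$$\gamma=\frac{\mu}{\nu+\mu},\qquad \kappa_0=1-2\gamma=\frac{\nu-\mu}{\nu+\mu},\qquad N(\xi,\eta)=\xi-\eta-\eta\,h'(\xi/\eta).$$

Item (iii) of the next lemma is the known three-point inequality, see [14, Lemma 2].

**Lemma 1** *Let $x,y\in\operatorname{int}C$, $z\in C$, $\xi=l(x)$, $\eta=l(y)$ and $\zeta=l(z)$. Then:*

*(i) $0\le N(\xi_i,\eta_i)\le(\xi_i-\eta_i)^2/\xi_i$;*

*(ii) $\langle\nabla_1D_\varphi(x,y),x-z\rangle=(\nu+\mu)\sum_i[\xi_i-\eta_i-\gamma N(\xi_i,\eta_i)](\xi_i-\zeta_i)$;*

*(iii) $\frac{2}{\nu+\mu}\langle\nabla_1D_\varphi(x,y),x-z\rangle\ge\|x-z\|_A^2-\|y-z\|_A^2+\kappa_0\|x-y\|_A^2$.*

*Proof* Item (i) restates (3), and (ii) follows by differentiation. By (i) and $\zeta_i\ge0$, we have $N(\xi_i,\eta_i)(\xi_i-\zeta_i)\le(\xi_i-\eta_i)^2$. Inserting this in (ii) gives (iii). ∎

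For a maximal monotone operator $T$ and $\varepsilon\ge0$, let $T^\varepsilon(y)$ be the set of all $w$ such that $\langle w-w',y-y'\rangle\ge-\varepsilon$ whenever $w'\in T(y')$.

**Lemma 2** *Let $w^j\in T^{\varepsilon_j}(y^j)$, $\alpha_j\ge0$, $\sum_j\alpha_j=1$ and $\bar y=\sum_j\alpha_jy^j$. Then*

$$\sum_j\alpha_j\big(\varepsilon_j+\langle w^j,y^j-\bar y\rangle\big)\ge0 .$$

*Proof* This is part of the transportation formula of [3]; see also [12]. ∎

We now isolate the property shared by all the methods considered here.

**Definition 2** Let $\kappa\in(0,1]$. Given points $x^0,\dots,x^k,y^1,\dots,y^k$ and numbers $t_1,\dots,t_k>0$, define the affine functions

$$\ell_j(z)=\|x^j-z\|^2-\|x^{j-1}-z\|^2+\kappa\|y^j-x^{j-1}\|^2 .$$

These data form a *$\kappa$-proximal sequence* with respect to $x^*$ if

(P1) $\ell_j(x^*)\le0$ for all $j$;

(P2) $\sum_{i,j=1}^k\alpha_i\alpha_j\,\ell_j(y^i)/t_j\le0$ for all $\alpha\in\mathbb R^k_+$.

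We always write $d=\|x^0-x^*\|$. From (P1),

$$\|x^j-x^*\|\le d\quad\text{for all }j,\qquad \kappa\sum_j\|y^j-x^{j-1}\|^2\le d^2. \tag{4}$$

If $f$ is monotone and $y^j\in C$, then (2) implies (P2), and it implies (P1) for every $x^*\in S(f,C)$.

The next lemma allows us to replace $x^*$ in (P1) by a smoothed copy of the trajectory. Moving comparison points are familiar from last-iterate bounds for subgradient methods [18], where they are averages of past iterates. Monotonicity calls for symmetric weights, so our points depend on both past and future iterates.

**Lemma 3** *Take a $\kappa$-proximal sequence and positive numbers $c_1,\dots,c_k$ and $\beta_0,\dots,\beta_{k-1}$. There are points $z^0=x^*,z^1,\dots,z^k$ such that the vectors*

$$q^{j-1}=\beta_{j-1}(z^j-z^{j-1})\quad(1\le j\le k),\qquad q^k=0,$$

*satisfy*

$$q^j-q^{j-1}=c_jt_j(z^j-y^j)\qquad(1\le j\le k). \tag{5}$$

*Moreover, $\sum_{j=1}^kc_j\ell_j(z^j)\le0$.*

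*Proof* Put $m_j=c_jt_j$ and $\beta_k=0$. Let $K$ be the symmetric tridiagonal $k\times k$ matrix with $K_{jj}=m_j+\beta_{j-1}+\beta_j$ and $K_{j,j+1}=-\beta_j$. Then (5) reads

$$\sum_iK_{ji}z^i=m_jy^j+\delta_{j1}\beta_0x^* .$$

The matrix $K$ is strictly diagonally dominant with positive diagonal, hence positive definite. In its Cholesky factorization $K=\Lambda\Lambda^T$, the factor $\Lambda$ is bidiagonal, with positive diagonal and negative subdiagonal. Forward substitution shows that $\Lambda^{-1}$ has nonnegative entries. So does $G=K^{-1}=(\Lambda^{-1})^T\Lambda^{-1}$, and

$$z^j=\sum_iG_{ji}m_iy^i+G_{j1}\beta_0x^* .$$

Row $j$ of $K$ sums to $m_j+\delta_{j1}\beta_0$, so this is a convex combination. Since $\ell_j$ is affine, (P1) gives

$$\sum_jc_j\ell_j(z^j)\le\sum_{i,j}m_iG_{ij}m_j\frac{\ell_j(y^i)}{t_j}=\sum_{r=1}^k\sum_{i,j}\alpha_i^{(r)}\alpha_j^{(r)}\frac{\ell_j(y^i)}{t_j},$$

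where $\alpha^{(r)}_i=(\Lambda^{-1})_{ri}\,m_i\ge0$. By (P2), each inner sum is nonpositive. ∎

## 3 The algorithms and their convergence analysis

We consider three methods. Solvability of their subproblems is discussed in [1, 4, 13, 14, 16], and we take the iterates as given. The first two methods start from $x^0\in\operatorname{int}C$, with parameters subject to

R1 $\quad0<\underline\lambda\le\lambda_k\le\bar\lambda$.

**Algorithm 1** (interior proximal point method [14]) Given $x^{k-1}$, find $x^k\in\operatorname{int}C$ such that

$$f(x^k,z)+\lambda_k\langle\nabla_1D_\varphi(x^k,x^{k-1}),z-x^k\rangle\ge0\qquad\forall z\in C, \tag{6}$$

and put $y^k=x^k$.

**Algorithm 2** (interior proximal extragradient method [13]) Given $x^{k-1}$, compute in $\operatorname{int}C$

$$y^k=\arg\min_z\{f(x^{k-1},z)+\lambda_kD_\varphi(z,x^{k-1})\},\qquad x^k=\arg\min_z\{f(y^k,z)+\lambda_kD_\varphi(z,x^{k-1})\}.$$

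For this method only, we assume that there is $L\ge0$ with $\nu>5\mu+2L/\underline\lambda$ and

$$f(x,y)+f(y,z)\ge f(x,z)-L\|x-y\|_A^2-L\|y-z\|_A^2\qquad\forall x,y,z\in C. \tag{7}$$

**Algorithm 3** (hybrid proximal extragradient method [16]) Let $T$ be maximal monotone with a zero, and let $\sigma\in[0,1)$. Given $x^{k-1}$ and $t_k>0$, find $y^k$, $\varepsilon_k\ge0$ and $w^k\in T^{\varepsilon_k}(y^k)$ such that $x^k=x^{k-1}-t_kw^k$ satisfies

$$\|x^k-y^k\|^2+2t_k\varepsilon_k\le\sigma^2\|y^k-x^{k-1}\|^2. \tag{8}$$

For Algorithms 1 and 2 we use the norm $\|\cdot\|_A$ in Definition 2 and set $t_k=1/((\nu+\mu)\lambda_k)$. In all cases we abbreviate $u^j=x^{j-1}-y^j$ and $p^j=x^j-y^j$, so that

$$\ell_j(z)=2\langle u^j-p^j,z-y^j\rangle+\|p^j\|^2-(1-\kappa)\|u^j\|^2. \tag{9}$$

**Lemma 4** *Algorithms 1, 2 and 3 generate $\kappa$-proximal sequences with respect to any solution. The respective constants are*

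$$\kappa=\frac{\nu-\mu}{\nu+\mu},\qquad\kappa=\frac{\nu-5\mu-2L/\underline\lambda}{\nu+\mu},\qquad\kappa=1-\sigma^2 .$$

*Proof* For Algorithm 1, inequality (2) follows from (6) and Lemma 1-iii.

For Algorithm 2, the two optimality conditions and Lemma 1-iii give

$$2t_j[f(y^j,z)-f(y^j,x^j)]\ge\|x^j-z\|_A^2-\|x^{j-1}-z\|_A^2+\kappa_0\|u^j-p^j\|_A^2,$$

$$2t_j[f(x^{j-1},x^j)-f(x^{j-1},y^j)]\ge\|p^j\|_A^2-\|u^j-p^j\|_A^2+\kappa_0\|u^j\|_A^2 .$$

We add these, apply (7) to $(x^{j-1},y^j,x^j)$, and use $\|u^j-p^j\|_A^2\le2\|u^j\|_A^2+2\|p^j\|_A^2$. The result is

$$2t_jf(y^j,z)\ge\|x^j-z\|_A^2-\|x^{j-1}-z\|_A^2+(3\kappa_0-2-2t_jL)\|u^j\|_A^2+(2\kappa_0-1-2t_jL)\|p^j\|_A^2 .$$

Both coefficients in parentheses are at least $\kappa$, so (2) holds.

For Algorithm 3, (8) and (9) give $\ell_j(z)\le2t_j(\langle w^j,z-y^j\rangle-\varepsilon_j)$. Then (P1) follows from the definition of $T^\varepsilon$, and (P2) follows from Lemma 2. ∎

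*Remark 1* The residual $\|u^k\|$ certifies approximate optimality of $y^k$. Indeed, (P2) implies $\ell_k(y^k)\le0$, so $\|p^k\|\le\|u^k\|$. For Algorithms 1 and 2, (2) and (9) then give

$$t_kf(y^k,z)\ge-2\|u^k\|_A\|z-y^k\|_A-\tfrac12\|u^k\|_A^2\qquad\forall z\in C.$$

For Algorithm 3 we get $t_k\|w^k\|\le2\|u^k\|$ and $2t_k\varepsilon_k\le\|u^k\|^2$.

We now prove the upper bound.

**Theorem 1** *Take a $\kappa$-proximal sequence and any $R>0$, and put $R_j=R+\sum_{i=j+1}^kt_i^2$. Then*

$$\kappa\|y^k-x^{k-1}\|^2\le d^2\,\frac{R_{k-1}}{R_k}\prod_{j=1}^k\Big(1-\frac{\kappa t_j^2}{R_{j-1}}\Big). \tag{10}$$

*In particular, with $\bar t=\max_{j\le k}t_j$,*

$$\|y^k-x^{k-1}\|^2\le\frac{4d^2}{\kappa}\left(\frac{\bar t^{\,2}}{t_1^2+\dots+t_k^2}\right)^{\kappa}. \tag{11}$$

*Proof* Define $c_0=1$ and, for $1\le j\le k$,

$$c_j=c_{j-1}\Big(1-\frac{\kappa t_j^2}{R_{j-1}}\Big)^{-1},\qquad\beta_{j-1}=\frac{c_{j-1}R_{j-1}}{\kappa t_j}.$$

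These numbers are positive. Take $z^j$ and $q^j$ from Lemma 3, and set $V_j=\kappa\|q^j\|^2/(c_jR_j)$. We claim that

$$c_{j-1}\|x^{j-1}-z^{j-1}\|^2-c_j\|x^{j-1}-z^j\|^2+\kappa c_j\|u^j\|^2+V_j-V_{j-1}=\frac{\kappa c_jR_j}{R_{j-1}}\Big\|u^j+\frac{t_jq^j}{c_jR_j}\Big\|^2. \tag{12}$$

Both sides are homogeneous of degree one in $(c_{j-1},c_j,q^{j-1},q^j)$, so we may check (12) with $c_j=1$. Write $t=t_j$, $a=\kappa t^2/R_{j-1}$, $v=z^j-y^j$ and $\delta=z^j-z^{j-1}$. Then

$$c_{j-1}=1-a,\qquad(1-a)\delta=\frac{\kappa t}{R_{j-1}}q^{j-1},\qquad q^j=q^{j-1}+tv .$$

The first three terms of (12) equal $(1-a)\|u^j-v+\delta\|^2-\|u^j-v\|^2+\kappa\|u^j\|^2$. We compare the two sides as polynomials in $u^j$.

The coefficient of $\|u^j\|^2$ on the left is $\kappa-a=\kappa R_j/R_{j-1}$. The linear term is

$$2\langle u^j,av+(1-a)\delta\rangle=\frac{2\kappa t}{R_{j-1}}\langle u^j,q^j\rangle .$$

For the constant term, note that $(1-a)\|\delta\|^2=aV_{j-1}$ and $(1-a)V_{j-1}=\kappa\|q^{j-1}\|^2/R_{j-1}$. This term therefore equals

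$$-a\|v\|^2-\frac{2\kappa t}{R_{j-1}}\langle v,q^{j-1}\rangle-\frac{\kappa\|q^{j-1}\|^2}{R_{j-1}}+V_j=\kappa\|q^j\|^2\Big(\frac1{R_j}-\frac1{R_{j-1}}\Big)=\frac{\kappa t^2\|q^j\|^2}{R_{j-1}R_j}.$$

All three terms agree with the right side, which proves (12).

Summing (12) over $j$, we obtain

$$\sum_{j=1}^kc_j\ell_j(z^j)=c_k\|x^k-z^k\|^2-d^2+V_0-V_k+\sum_{j=1}^k\frac{\kappa c_jR_j}{R_{j-1}}\Big\|u^j+\frac{t_jq^j}{c_jR_j}\Big\|^2 .$$

The left side is nonpositive by Lemma 3. Since $q^k=0$, we have $V_k=0$, and the last term of the sum is $\kappa c_kR_k\|u^k\|^2/R_{k-1}$. Dropping the other nonnegative terms yields (10).

Finally, take $R=\bar t^{\,2}$, so that $R_{k-1}/R_k\le2$. We use $1-\kappa s\le(1+s)^{-\kappa}$ for $s\ge0$, together with $R_{j-1}\le R_j+R$:

$$1-\frac{\kappa t_j^2}{R_{j-1}}\le\Big(1+\frac{t_j^2}{R_j+R}\Big)^{-\kappa}=\Big(\frac{R_j+R}{R_{j-1}+R}\Big)^{\kappa}.$$

The product in (10) is thus at most $\big(2R/\sum_jt_j^2\big)^\kappa$, and (11) follows. ∎

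For $\kappa=1$, letting $R\to0$ in (10) gives $\|u^k\|^2\le d^2t_k^2/\sum_jt_j^2$, which is the estimate of Brézis and Lions [2].

We show next that the loss in the exponent for $\kappa<1$ is unavoidable. The example is a direct sum of rotations. The slow rotations supply the error allowance in (8), and it is spent on exciting faster and faster ones as the last step approaches.

**Theorem 2** *Let $\sigma\in(0,1)$, $\kappa=1-\sigma^2$ and $k\ge1$. There are an invertible skew-symmetric matrix $B$ of order at most $2k+6$, a point $x^0\neq0$, and $k$ steps of Algorithm 3 for $T=B$, with $t_j=1$ and $\varepsilon_j=0$, such that*

$$\|y^k-x^{k-1}\|^2\ge\frac{\kappa\,d^2}{8\,(k+1)^{\kappa}},\qquad\|By^k\|\ge(1-\sigma)\|y^k-x^{k-1}\| .$$

*Here $d=\|x^0\|$. Inequality (8) is strict at every step, and (2) holds for the monotone bifunction $f(x,z)=\langle Bx,z-x\rangle$.*

*Proof* We first describe one block. Identify $\mathbb R^2$ with $\mathbb C$. For $s\in(0,1)$ take $\omega\in(0,\pi/2)$ with $\sin^2\omega=s$, put $r=\cos\omega$, and let $B_s$ be multiplication by $\mathrm i\tan\omega$. Given real numbers $a_0,\dots,a_k$, define

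$$x^j=a_{k-j}\,e^{-\mathrm ij\omega},\qquad y^j=B_s^{-1}(x^{j-1}-x^j).$$

Then $x^j=x^{j-1}-B_sy^j$. Put $n=k-j+1$. From $1\pm\mathrm i\tan\omega=e^{\pm\mathrm i\omega}/r$ we get

$$|u^j|^2=\frac{(a_n-ra_{n-1})^2}{s},\qquad|p^j|^2=\frac{(a_{n-1}-ra_n)^2}{s}. \tag{13}$$

For the choice $a_n(s)=r^n(\kappa+ns)$, these two quantities are

$$U_n(s)=s(1-s)^n,\qquad P_n(s)=s(1-s)^{n-1}(ns-\sigma^2)^2 .$$

Next we mix the blocks with the measure $d\pi=s^{\sigma^2-2}(1-s)^{-\sigma^2}ds$. The beta distribution with parameters $(\sigma^2,n-\sigma^2)$ has mean $\sigma^2/n$ and variance $\sigma^2(n-\sigma^2)/(n^2(n+1))$. If $Z_n$ is its normalizing constant, then

$$\int_0^1U_n\,d\pi=Z_n\frac{n-\sigma^2}{n},\qquad\int_0^1P_n\,d\pi=\sigma^2Z_n\frac{n-\sigma^2}{n+1}<\sigma^2\int_0^1U_n\,d\pi. \tag{14}$$

The initial point of this mixture has infinite norm, because of the blocks near $s=0$. We therefore discard the blocks with $s<s_0:=1/(k+1)$. They satisfy

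$$\int_0^{s_0}U_n\,d\pi\le\eta:=s_0^{\sigma^2}/\sigma^2 .$$

In their place we put one extra block, with $s=s_0$ and $a_n=r^{-n}(\eta/s_0)^{1/2}$. By (13), it has $p^j=0$ and $|u^j|^2=s_0a_n^2\ge\eta$ at every step. Its initial squared norm is $(1+1/k)^k\eta/s_0\le e(k+1)^\kappa/\sigma^2$.

We now pass to finitely many blocks. The measure $\pi$ is finite on $[s_0,1)$. Hence the integral over this interval of the bounded map

$$s\mapsto\big(a_k(s)^2,\ U_1(s),\ \sigma^2U_1(s)-P_1(s),\dots,\ \sigma^2U_k(s)-P_k(s)\big)\in\mathbb R^{k+2}$$

belongs to the convex cone generated by its values. By Carathéodory's theorem, it is a nonnegative combination of at most $k+2$ values. Take the corresponding blocks, multiply the iterates of each by the square root of its coefficient, and form the direct sum with the extra block. This defines $B$ and the iterates.

By construction and (14),

$$\sigma^2\|u^j\|^2-\|p^j\|^2\ge\sigma^2\eta+\int_{s_0}^1(\sigma^2U_n-P_n)\,d\pi\ge\int_0^1(\sigma^2U_n-P_n)\,d\pi>0 .$$

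So (8) holds strictly, and (2) follows from (9). Also $\|By^k\|=\|u^k-p^k\|\ge(1-\sigma)\|u^k\|$.

It remains to compare $\|u^k\|$ with $d$. At the last step $n=1$, so

$$\|u^k\|^2\ge\int_0^1U_1\,d\pi\ge\int_0^1s^{\sigma^2-1}(1-s)\,ds\ge\frac1{2\sigma^2}.$$

Since $(1-s)^{k-\sigma^2}\le e^{-(k-1)s}$ and $\kappa+ks\le2+(k-1)s\le2e^{(k-1)s/2}$, we also have

$$d^2\le\frac{e(k+1)^\kappa}{\sigma^2}+4\int_{s_0}^1s^{-1-\kappa}ds\le(k+1)^\kappa\Big(\frac e{\sigma^2}+\frac4\kappa\Big)\le\frac{4(k+1)^\kappa}{\kappa\sigma^2}.$$

Dividing the last two estimates completes the proof. ∎

The two theorems determine how accurately the subproblems must be solved to keep the classical rate.

**Corollary 1** *Consider Algorithm 3 with $t_k=1$ and tolerance $\sigma_k$ at step $k$, where $1>\sigma_1\ge\sigma_2\ge\dots>0$. The following are equivalent:*

*(i) there is $M$ such that $\|y^k-x^{k-1}\|\le Md/\sqrt k$ for every $k$, every dimension, every operator and every run;*

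*(ii) $\sup_k\sigma_k^2\ln k<\infty$.*

*Proof* The run of Theorem 2 with $\sigma=\sigma_k$ is admissible. So (i) gives $(1-\sigma_1^2)(k+1)^{\sigma_k^2}\le16M^2$, which implies (ii).

Conversely, let $m=\lfloor k/2\rfloor$ and apply (11) to the steps $m+1,\dots,k$, with $\kappa=1-\sigma_{m+1}^2$. Since $\|x^m-x^*\|\le d$ and $k/2\le k-m\le m+1$,

$$\|y^k-x^{k-1}\|^2\le\frac{8d^2}{(1-\sigma_1^2)\,k}\,(m+1)^{\sigma_{m+1}^2}.$$

Under (ii) the last factor is bounded. ∎

*Remark 2* Tseng's splitting method [17] applies to the sum of a maximal monotone operator and a monotone $L$-Lipschitz map on $E$. With step $t<1/L$, it is an instance of Algorithm 3 with $\sigma=tL$ and $\varepsilon_k=0$, see [16]. For a horizon $k\ge8$ and $t=1/(L\sqrt{\ln k})$, Theorem 1 and Remark 1 give

$$\operatorname{dist}(0,T(y^k))\le10\,Ld\,\sqrt{(\ln k)/k}.$$

We return to the interior methods. For Algorithm 1 the general bound can be improved, first because $y^k=x^k$, and further because $D_\varphi$ is separable.

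**Theorem 3** *Assume H1, H2 and R1. Let $x^*\in S(f,C)$ and $d=\|x^0-x^*\|_A$.*

*(i) For every kernel, Algorithms 1 and 2 satisfy*

$$\|y^k-x^{k-1}\|_A\le2\kappa^{-1/2}(\bar\lambda/\underline\lambda)^{\kappa}\,d\,k^{-\kappa/2},$$

*with $\kappa$ as in Lemma 4. For Algorithm 2 this requires (7) and $\nu>5\mu+2L/\underline\lambda$.*

*(ii) For every kernel, Algorithm 1 with constant $\lambda_k$ satisfies $\|x^k-x^{k-1}\|_A\le2d\,k^{-1/4}$.*

*(iii) If $h'$ is concave, Algorithm 1 with constant $\lambda_k$ satisfies $\|x^k-x^{k-1}\|_A\le Md\,k^{-1/2}$, where $M$ depends only on $h$ and $\nu/\mu$.*

*Proof* Item (i) follows from Lemma 4 and (11). For the other items, put $Q(i,j)=\|x^i-x^j\|_A^2$.

(ii) By (2) and monotonicity, $\ell_j(x^i)+\ell_i(x^j)\le0$. Therefore

$$2Q(i,j)\le Q(i-1,j)+Q(i,j-1)\qquad(i,j\ge1).$$

This is a recursion of Crandall–Liggett type [9], and we read it as a random walk, in the spirit of [8]. Start at $(k-1,k)$, lower one of the two indices at random, and repeat. Stop on the diagonal or after $n=k-1$ moves.

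The expectation of $Q$ does not decrease along the walk. Moreover, $Q=0$ on the diagonal, and $Q\le4d^2$ everywhere by (4). The difference of the indices is a simple random walk started at $1$. It avoids $0$ during $n$ moves with probability $2^{-n}\binom n{\lfloor n/2\rfloor}\le(n+1)^{-1/2}$. Hence $Q(k-1,k)\le4d^2k^{-1/2}$.

(iii) We prove that the spread of the last $H$ iterates is nonincreasing, for a suitable fixed $H$.

*Choice of $H$.* The function $g(s)=s-(1-s)h'(1/(1-s))$ is $C^1$ on $(-\infty,1)$, and it is convex because $h'$ is concave. We have $N(\xi,\eta)=\xi\,g((\xi-\eta)/\xi)$ and $0\le g(s)\le s^2$. In particular $g(0)=g'(0)=0$.

There is $c>0$, depending only on $h$, such that

$$g'(s)>2\ \Longrightarrow\ s>0\ \text{ and }\ g(s)\ge cs. \tag{15}$$

Indeed, if $g'$ exceeds $2$ somewhere, choose $s_1>0$ with $g'(s_1)=2$ and take $c=g(s_1)/s_1$. Otherwise take $c=1$. Now put $J=\lceil4/c\rceil$ and $H=\lceil16J^2/\kappa_0\rceil$, and define

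$$W_k=\{k-H+1,\dots,k\},\qquad\Phi_k=\sum_{i,j\in W_k}Q(i,j)\qquad(k\ge H-1).$$

*Reduction to one constraint.* For a fixed constraint, let $\xi_j>0$ be its slack at $x^j$, and put

$$w_j=\xi_j-\xi_{j-1},\qquad N_j=N(\xi_j,\xi_{j-1}),\qquad e_{ij}=(N_j-N_i)(\xi_j-\xi_i)-(w_j-w_i)^2 .$$

Add (6) at step $j$ with $z=x^i$ to (6) at step $i$ with $z=x^j$. By monotonicity and Lemma 1-ii,

$$\sum(w_j-w_i)(\xi_j-\xi_i)\le\gamma\sum(N_j-N_i)(\xi_j-\xi_i),$$

where the sums run over the constraints. Consequently

$$Q(i,j)-Q(i-1,j-1)=\sum\big[2(w_j-w_i)(\xi_j-\xi_i)-(w_j-w_i)^2\big]\le\sum\big[2\gamma e_{ij}-\kappa_0(w_j-w_i)^2\big].$$

To obtain $\Phi_k\le\Phi_{k-1}$ for $k\ge H$, it is thus enough to prove, for each constraint, that

$$2\gamma\sum_{i,j\in W_k}e_{ij}\le\kappa_0\sum_{i,j\in W_k}(w_j-w_i)^2. \tag{16}$$

*Proof of (16).* Call step $j$ *abrupt* if $g'(w_j/\xi_j)>2$.

Suppose that neither $i$ nor $j$ is abrupt, and that $\xi_j\ge\xi_i$. Let $s\mapsto ps-q$ be the tangent to $g$ at $w_j/\xi_j$, so that $p\le2$. Since $ps-q\le s^2$ for all $s<1$, we have $q\ge p^2/4$. Also $N_j=pw_j-q\xi_j$ and $N_i\ge pw_i-q\xi_i$. Hence

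$$e_{ij}\le-\big(w_j-w_i-\tfrac p2(\xi_j-\xi_i)\big)^2\le0 .$$

For the remaining pairs we use Lemma 1-i, which gives $e_{ij}\le2w_iw_j-N_i\xi_j-N_j\xi_i$. Let

$$X=\sum_{j\in W_k}\xi_j,\qquad Y=\sum_{j\in W_k}w_j\le\xi_k,$$

and let $a\ge0$ be the sum of $w_j$ over the abrupt steps in $W_k$. By (15), $N_j\ge cw_j$ at each abrupt step. Summing over the pairs that contain an abrupt step, we find

$$\sum_{i,j\in W_k}e_{ij}\le2\big[Y^2-(Y-a)^2\big]-2caX\le2a(2\xi_k-cX)-2a^2. \tag{17}$$

If $cX\ge2\xi_k$, the right side of (17) is nonpositive and (16) holds.

Otherwise that side is at most $2\xi_k^2$, and one of $\xi_{k-1},\dots,\xi_{k-J}$ is at most $X/J<\xi_k/2$. So some $j\in W_k$ has $w_j\ge\xi_k/(2J)$, whereas the mean $Y/H$ is at most $\xi_k/(4J)$. It follows that

$$\kappa_0\sum_{i,j\in W_k}(w_j-w_i)^2=2\kappa_0H\sum_{j\in W_k}\Big(w_j-\frac YH\Big)^2\ge\frac{\kappa_0H\xi_k^2}{8J^2}\ge2\xi_k^2 .$$

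As $2\gamma<1$, this proves (16).

*Conclusion.* By the Cauchy–Schwarz inequality, $\Phi_k\le H^3\sum_{j=k-H+2}^kQ(j-1,j)$. So (4) gives $\sum_{k\ge H-1}\Phi_k\le H^4d^2/\kappa_0$. Since $\Phi_k$ is nonincreasing and $\Phi_k\ge2Q(k-1,k)$, we get

$$Q(k-1,k)\le\frac{H^4d^2}{\kappa_0\,k}\qquad(k\ge2H).$$

For $k<2H$ the same bound follows directly from (4). ∎

*Remark 3* For $h_1$ one has $g(s)=s^2$. No step is abrupt, and the step lengths themselves are nonincreasing; compare [7]. For $h_2$ the iteration map need not even be Lipschitz. If $C=\mathbb R_+$, $\lambda_k=1$ and $f(x,z)=(x-1)(z-x)$, the successor $x$ of $y$ solves $(1+\nu)x-\nu y+\mu y\ln(x/y)=1$, and $dx/dy\to-\infty$ as $y\to0$.

*Remark 4* The lower bounds carry over to interior methods. Take $C=\{x:x_i\ge-\rho\ \ \forall i\}$, $\lambda_k=1/(\nu+\mu)$ and $f(x,z)=\langle Bx,z-x\rangle$. As $\rho\to\infty$, the terms $N$ of Lemma 1 vanish on bounded sets, and each step tends to the corresponding Euclidean step.

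With the single block $B=B_{1/(k+1)}$, Algorithm 1 has $\|x^k-x^{k-1}\|^2\ge d^2/(e(k+1))$ in the limit. So the exponent in Theorem 3-iii is optimal.

Consider also the inexact interior iteration

$$By^j+\lambda_j\nabla_1D_\varphi(x^j,x^{j-1})=0,\qquad\|x^j-y^j\|\le\sigma\|y^j-x^{j-1}\|,$$

which is in the spirit of [4]. Because (8) is strict in Theorem 2, the points $y^j$ constructed there remain admissible for large $\rho$. So no kernel gives this iteration a dimension-free exponent above $(1-\sigma^2)/2$.

*Remark 5* In [14], monotonicity is relaxed to pseudomonotonicity together with an undermonotonicity condition. That condition holds whenever $f(x,y)+f(y,x)\le\theta\nu\|x-y\|_A^2$, and the parameters satisfy $\lambda_k>\theta>0$. These hypotheses allow no uniform rate.

To see this, take $C=\mathbb R_+$, $x^0=2$, $\lambda_k=\lambda>\theta$ and

$$f(x,z)=F(x)(z-x),\qquad F(x)=\epsilon+\theta\nu\max\{2-x,0\},\qquad\epsilon>0 .$$

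The hypotheses hold and $S(f,C)=\{0\}$. With $\Delta_j=x^{j-1}-x^j>0$ and $t=1/((\nu+\mu)\lambda)$, Lemma 1 gives

$$\Delta_j\le tF(x^j)\le\Delta_j+\gamma\Delta_j^2/x^j .$$

The second inequality forces $x^j\to0$. Since $t\theta\nu<1$, the first shows by induction that $x^j\to2$ as $\epsilon\to0$, for each fixed $j$. So the first index $k$ with $x^k\le1$ tends to infinity as $\epsilon\to0$.

At that index, either $x^k\le1/2$ and $\Delta_k\ge1/2$, or the second inequality gives $\Delta_k\ge t\theta\nu/3$. Thus a residual of fixed size can occur arbitrarily late, while $d=2$.

## 4 Conclusions

For monotone problems, the descent constant $\kappa$ in the Fejér inequality (2) determines the worst-case, dimension-free rate $k^{-\kappa/2}$ of the last iterate. This gives the exact exponent $(1-\sigma^2)/2$ for the hybrid proximal extragradient method with constant steps. It also gives the threshold $\sigma_k=O((\ln k)^{-1/2})$ at which nonincreasing tolerances recover the classical rate.

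The interior proximal point method with $\varphi$-divergence has a polynomial last-iterate rate for every kernel. It has the optimal exponent $1/2$ when the parameter is constant and $h'$ is concave. We have not determined the exact exponent of that method for other kernels or for variable parameters, nor that of Algorithm 2.
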